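# A build-up barrier method for LP with logarithmic amortized cost per added constraint

Claude

*Autonomous unpublished manuscript*

We consider a linear program in $m$ variables whose constraints are revealed one at a time by a separation oracle. An interior point is given, together with the radii of a feasible cube around it and of a cube that contains an optimal solution. Let $q^*$ be the final number of constraints in the working set, and let $\ell$ be the logarithm of the required relative precision. We present a build-up variant of the logarithmic barrier method that makes at most $4q^*$ oracle calls and, with probability at least $1-\eta$, takes $O(q^*\ln(q^*/\eta)+\sqrt{q^*}\,\ell)$ Newton iterations. The bound of den Hertog, Roos and Terlaky is of order $q^*\ell$. A deterministic version takes $O(q^*\ln q^*+\sqrt{q^*}\,\ell)$ iterations and makes at most $4mq^*$ calls. With the Lewis weight barrier, the number of iterations is of order $q^*+\sqrt m\,\ell$ and $q^*$ is at most of order $m\ell$, both up to logarithmic factors, however many constraints the problem has. Arithmetic and barrier derivatives are assumed to be exact.

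interior point method; linear programming; build-up variant; separation oracle; logarithmic barrier function; Lewis weights

## 1. Introduction

When a linear program has $m$ variables and a very large number $n$ of inequalities, it is natural to apply an interior point method to a small working set and to enlarge that set on demand. Often there is no alternative, because the inequalities are available only through a separation oracle, which accepts a trial point or returns one violated constraint. There are then two costs to control: the number of oracle calls and the number of Newton iterations.

Den Hertog, Roos and Terlaky [4] analyzed a logarithmic barrier method of this type. It checks the omitted constraints at every iteration and ends after $O(q^*(t+L+\ln q^*\mu_0))$ Newton iterations. Here $q^*$ is the final size of the working set, $L$ the input length, $\mu_0$ the initial barrier parameter, and $2^{-t}$ the smallest slack tolerated in an omitted constraint. Each added constraint is charged $O(t+L)$ iterations, so short steps alone do not remove the factor $q^*$. Related schemes are given by Ye [18], by the same authors in [5], and by Engau and Anjos [6].

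A small number of oracle calls is easy to obtain by itself. Kelley's method [12] makes one call per added constraint, but solves a new linear program after each call. Vaidya's method [16] makes $O(m)$ calls and $O(m)$ Newton iterations per digit of precision, and needs no interior starting point. The work per iteration has since been reduced to $O(m^2)$ by Jiang et al. [10] and, deterministically, by Obozov and Gasnikov [15]. Dadush, Végh and Zambelli [2] use such methods to find exact solutions in the oracle model.

More is possible if the whole matrix can be read. Clarkson [1] needs only $O(m\ln n)$ passes over the constraints in expectation, with a subproblem solved in each. Lee and Sidford [13] need about $\sqrt m$ iterations per digit, each of which involves all $n$ constraints.

In this paper we obtain the square-root rate in the oracle model, at an additive price for each constraint. We assume that an interior point and radii $0<r\le R$ are known. The cube of radius $r$ around the point is feasible, and the cube of radius $R$ contains an optimal solution. For an objective vector $b$ and an accuracy $\varepsilon\le R\|b\|_1$, put $\ell=\ln(20R^2\|b\|_1/(r\varepsilon))$. The working set starts with $2m+2$ simple bounds. In exact arithmetic we prove the following.

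* With the logarithmic barrier, the method makes at most $4q^*$ oracle calls. With probability at least $1-\eta$ it takes $O(q^*\ln(q^*/\eta)+\sqrt{q^*}\,\ell)$ Newton iterations (Theorem 1).
* With the barrier of [13] and exact derivatives, it makes at most $4q^*$ calls, and $q^*=\tilde O(m\ell)$. With probability at least $1-\eta$ it takes $\tilde O(q^*+\sqrt m\,\ell)$ Newton iterations (Theorem 2). Here $\tilde O$ hides powers of $\ln(m+\ell)$ and a factor $1+\ln(1/\eta)$.
* Both iteration bounds hold deterministically if $4mq^*$ calls are allowed.

In the notation of [4], the first iteration bound is $O(\sqrt{q^*}(t+L))$; see the Appendix. The second is never worse than Vaidya's, up to logarithmic factors, and it is better when $n$ is well below $m\ell$. For $n=O(m)$ and $\ell\ge\sqrt m$, both bounds lower the iteration count from $m\ell$ to about $\sqrt m\,\ell$. To our knowledge these bounds are new for the oracle model. As in [4], $q^*$ is produced by the run, and two different algorithms need not generate the same set. We do not improve the bounds of [1] and [13] for an explicitly given matrix.

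The idea is the following. An omitted constraint can be satisfied by all iterates and still pass extremely close to them, and it is then expensive to add. We therefore test two opposite random points on the boundary of the Dikin ellipsoid, instead of the iterate. If both are feasible, then probably no constraint is much closer than the ellipsoid suggests. We show that one such certified point makes all later additions at the same barrier parameter cheap, however deep the cuts are. Since the method can always return to that parameter value, tests are needed only rarely.

Several ingredients are known. Shifted constraints are from [18], and the ratio of a slack to the width of the Dikin ellipsoid is from [5]. The telescoping argument in Lemma 6 follows that in [4]. Goffin and Vial [7] obtain a logarithmic cost per cut for cuts through the center. Restarting from a stored iterate appears in [8] and [19]. Dixon [3] estimates norms with a random vector, and Kannan and Narayanan [11] sample the Dikin ellipsoid. Our deterministic test is that of the shallow-cut ellipsoid method [9].

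Section 2 collects the properties of barriers that we need. Section 3 presents the algorithm and its analysis, and Section 4 treats the Lewis weight barrier. The starting point is constructed in the Appendix.

We write $|Q|$ for the cardinality of a set $Q$, $Q+i$ for $Q\cup\{i\}$, and $x^+$ for $\max\{x,0\}$. All constants in $O(\cdot)$ are absolute.

## 2. Properties near the central path

The problem is

$$\text{(D)}\qquad \max\{b^Ty:\ a_i^Ty\le c_i,\ i=1,\dots,n\},$$

where $y\in\mathbb R^m$ and $a_i\ne0$. Its feasible region $P$ has nonempty interior, and its optimal value is $z^*$. We put $s_i(y)=c_i-a_i^Ty$ and $P_Q=\{y: s_i(y)\ge0,\ i\in Q\}$. Every working set $Q$ contains an initial set $Q_0$ for which $P_{Q_0}$ is bounded, so that $|Q|\ge m+1$.

Given $y$, the *oracle* either reports that $y\in P$ or returns a constraint with $s_i(y)<0$. Its choice among the violated constraints is arbitrary and may depend on the whole history.

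Let $K$ be a polytope with nonempty interior. A *$\nu$-barrier* for $K$, with $\nu\ge1$, is a standard self-concordant function $\phi$ on $\operatorname{int}K$ that tends to infinity at the boundary and satisfies $\|\nabla\phi(y)\|_y^*\le\sqrt\nu$. Here

$$\|h\|_y^2=h^T\nabla^2\phi(y)h,\qquad (\|a\|_y^*)^2=a^T\nabla^2\phi(y)^{-1}a .$$

For $\mu>0$ define

$$f(y,\mu)=\phi(y)-\frac{b^Ty}{\mu},\qquad \delta(y,\mu)=\|\nabla f(y,\mu)\|_y^* .$$

We omit $\mu$ when it is fixed. The Newton direction is $d=-\nabla^2\phi(y)^{-1}\nabla f(y)$. We call $y$ *centered* if $\delta(y,\mu)\le\frac1{10}$. The following facts are from Nesterov [14, Sections 4.1 and 4.2].

**Lemma 1.** *Let $y\in\operatorname{int}K$, $z\in K$, $t=\|z-y\|_y$ and $\delta=\delta(y,\mu)$.*

(a) *The Dikin ellipsoid $\{y+h:\|h\|_y\le1\}$ lies in $K$. If $t<1$, then $(1-t)\|a\|_y^*\le\|a\|_z^*\le\|a\|_y^*/(1-t)$ for all $a$.*

(b) *If $z\in\operatorname{int}K$, then $f(z)\ge f(y)+(1-\delta)t-\ln(1+t)$ and $(\nabla\phi(z)-\nabla\phi(y))^T(z-y)\ge t^2/(1+t)$.*

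(c) *The damped step to $y+d/(1+\delta)$ lowers $f$ by at least $\delta-\ln(1+\delta)$. If $\delta<1$, then $\delta(y+d,\mu)\le\delta^2/(1-\delta)^2$.*

(d) *If $\delta\le\frac12$, then $f(y)-\min f\le-\delta-\ln(1-\delta)<1$.*

(e) *$\nabla\phi(y)^T(z-y)\le\nu$. Hence, by integration, $\phi(z+\tau(y-z))\le\phi(y)+\nu\ln(1/\tau)$ for $0<\tau\le1$.*

(f) *If $y$ is centered, then $b^Tz\le b^Ty+2\nu\mu$.*

To *center* a point means to take damped steps until it is centered. By (c), this takes $O(f(y)-\min f)$ iterations. By (b), if $y$ is centered and $z\in\operatorname{int}K$, then

$$f(z)\ge f(y)+\tfrac1{25}\ \text{ if } \|z-y\|_y\ge\tfrac12,\qquad f(z)\ge f(y)+\tfrac15\ \text{ if } \|z-y\|_y\ge1. \tag{1}$$

A *short step* replaces $\mu$ by $\mu/(1+\theta)$, where $\theta=1/(11\sqrt\nu)$, and then takes one full Newton step. Note that $\ln(1+\theta)\ge1/(12\sqrt\nu)$.

**Lemma 2.** *A short step from a centered point $y$ has length at most $\frac15$ in $\|\cdot\|_y$ and ends at a centered point.*

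**Proof.** We have $\|b/\mu\|_y^*\le\sqrt\nu+\frac1{10}\le\frac{11}{10}\sqrt\nu$. So the update of $\mu$ raises $\delta$ to at most $\frac15$. By Lemma 1(c), the Newton step lowers it to at most $\frac1{16}$. □

**Lemma 3.** *If $y$ is centered, $z\in K$ and $b^Tz\ge b^Ty-2\nu\mu$, then $\|z-y\|_y\le7\nu$.*

**Proof.** Let $t=\|z-y\|_y$ and $w=(y+z)/2$. Lemma 1(b) gives

$$(\nabla\phi(w)-\nabla\phi(y))^T(z-y)\ge \frac{t^2}{2+t}\ge t-2 .$$

By Lemma 1(e), $\nabla\phi(w)^T(z-y)=2\nabla\phi(w)^T(z-w)\le2\nu$. Also,

$$-\nabla\phi(y)^T(z-y)=-\nabla f(y)^T(z-y)-b^T(z-y)/\mu\le t/10+2\nu .$$

Therefore $0.9\,t\le4\nu+2\le6\nu$. □

Suppose that a barrier for $P_Q$ is fixed. We say that $y\in\operatorname{int}P_Q$ is *$\Lambda$-safe*, where $\Lambda\ge1$, if

$$\|a_i\|_y^*\le\Lambda s_i(y)\quad\text{for all } i=1,\dots,n .$$

This condition concerns all constraints of (D), including those not yet revealed. It implies that $y\in\operatorname{int}P$. We also use the width

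$$W_Q(i,y)=\max\{a_i^Th:\ y+h\in P_Q,\ y-h\in P_Q\}.$$

It does not increase when $Q$ grows, and $\|a_i\|_y^*\le W_Q(i,y)$ by Lemma 1(a). The next lemma shows that a single safe center controls the slacks at the centers of all tighter relaxations.

**Lemma 4.** *Let $\bar y$ be centered and $\Lambda$-safe for a $\nu$-barrier for $P_Q$. Let $w$ be centered, with the same $\mu$, for a $\nu$-barrier for a polytope $K$ with $P\subseteq K\subseteq P_Q$. Then, for every $i$,*

$$|s_i(w)|\le8\nu\Lambda\, s_i(\bar y),\qquad W_Q(i,w)\le14\nu\Lambda\, s_i(\bar y).$$

*If moreover $s_i\ge0$ on $K$, then $s_i(w)\ge s_i(\bar y)/(8\nu)$.*

**Proof.** Since $\bar y\in K$ and $w\in P_Q$, Lemma 1(f) applies at both points and gives $|b^Tw-b^T\bar y|\le2\nu\mu$. Lemma 3, applied to each of the two barriers, yields

$$\|w-\bar y\|_{\bar y}\le7\nu,\qquad\|\bar y-w\|_w\le7\nu .$$

The first inequality and safety give $|s_i(w)|\le(1+7\nu\Lambda)s_i(\bar y)$.

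Next let $w\pm h\in P_Q$, with the sign of $h$ chosen so that $b^Th\ge0$. Lemma 3 gives $\|w+h-\bar y\|_{\bar y}\le7\nu$. Hence $\|h\|_{\bar y}\le14\nu$ and $|a_i^Th|\le14\nu\Lambda s_i(\bar y)$.

Finally, if $s_i\ge0$ on $K$, then $\|a_i\|_w^*\le s_i(w)$ by Lemma 1(a). So $s_i(\bar y)\le(1+7\nu)s_i(w)$. □

## 3. The build-up strategy

With each working set $Q$ we associate a $\nu_Q$-barrier $\phi_Q$ for $P_Q$, and we write $f_Q$ for the corresponding function $f$. The main example is the logarithmic barrier

$$\phi_Q(y)=-\sum_{i\in Q}\ln s_i(y),\qquad\nu_Q=|Q| .$$

In order to reuse the analysis in Section 4, we rely on only two properties. First, either $\nu_Q=|Q|$, or $\nu_Q$ is a constant that is at least 2. Second, for some $\kappa\ge1$ the increment $\psi_{Q,i}=\phi_{Q+i}-\phi_Q$ satisfies

$$\psi_{Q,i}(y)-\psi_{Q,i}(z)\le\kappa+\kappa\ln\left(1+\frac{s_i(z)+W_Q(i,y)}{s_i(y)}\right)\quad\text{for } y,z\in\operatorname{int}P_{Q+i}. \tag{2}$$

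For the logarithmic barrier the left-hand side equals $\ln(s_i(z)/s_i(y))$, so (2) holds with $\kappa=1$.

We put $\ell=\ln(\mu_0/\varepsilon)$ and $\ell_Q=\ell+\ln(2\nu_Q)$. For the starting point of the Appendix, this is the $\ell$ of the Introduction.

**Probing Build-Up Algorithm**

```
Input:
  ε > 0 is the accuracy, and μ = μ₀ ≥ ε;
  Q = Q₀ is the initial working set;
  y = y⁰ is centered and 2-safe for φ_Q;
begin
  while 2 ν_Q μ > ε do
  begin
    θ := 1/(11 √ν_Q);   k := ⌈ ℓ_Q / (|Q| ln(1+θ)) ⌉;
    take k short steps for φ_Q from (y, μ), reaching (y′, μ′);
    draw u uniformly from the unit sphere in R^m;
    h := C^(−T) u, where C C^T = ∇²φ_Q(y′);
    call the oracle at y′ + h and at y′ − h;
    if both points are feasible then (y, μ) := (y′, μ′)
    else Add(i), where i is a constraint returned by the oracle
  end
end.
```

One pass through the loop is a *round*. It is *accepted* in the first case and *rejected* in the second. The trial points lie in $P_Q$ by Lemma 1(a), so a returned constraint is always new. In the *deterministic version* the trial points are $y'\pm C^{-T}e_j$, $j=1,\dots,m$, where the $e_j$ are the unit vectors. The round is then accepted if all $2m$ points are feasible.

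A rejected round discards $(y',\mu')$ and adds the constraint at the old value of $\mu$. The point $y$ may violate the new constraint, so the constraint is first relaxed by an amount $\sigma$. Define

$$G_\sigma(z)=f_Q(z,\mu)-\ln(s_i(z)+\sigma).$$

This is the function $f$ that belongs to a $(\nu_Q+1)$-barrier for $P_Q\cap\{s_i\ge-\sigma\}$.

```
procedure Add(i)
begin
  ŝ := max{ s_i(y), 4‖a_i‖*_y };   σ := ŝ − s_i(y);
  center y for G_σ;
  while σ > 0 do
  begin
    σ := max{ 0, σ − (s_i(y) + σ)/2 };
    center y for G_σ
  end;
  Q := Q + i;
  center y for f_Q
end.
```

The procedure makes no oracle calls, and its output need not be feasible for (D). For the logarithmic barrier its last line does nothing, because $G_0=f_{Q+i}$.

**Lemma 5.** *Let $y$ be centered for $f_Q$, and let $z$ minimize $f_{Q+i}$. Then Add(i) terminates. If $\tilde y$ is the iterate at the end of its loop, it takes $O(1+\Gamma_1^++\Gamma_2^+)$ Newton iterations, where*

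$$\Gamma_1=f_Q(z)-\min f_Q+\ln\frac{\hat s}{s_i(z)},\qquad \Gamma_2=\ln\frac{s_i(\tilde y)}{s_i(z)}+\psi_{Q,i}(\tilde y)-\psi_{Q,i}(z).$$

**Proof.** Let $\sigma_0$ be the initial shift. At $y$, the Hessian of $G_{\sigma_0}$ dominates that of $f_Q$, and its gradient is $\nabla f_Q(y)+a_i/\hat s$. So its $\delta$-value is at most $\frac1{10}+\frac14$. By Lemma 1(d), the first centering takes $O(1)$ iterations, and

$$\min G_{\sigma_0}\ge\min f_Q-\ln\hat s-1. \tag{3}$$

Consider a pass through the loop that starts at a point $y$ centered for $G_\sigma$. Put $v=s_i(y)+\sigma$, and let $\sigma'$ be the new shift. We have $G_{\sigma'}\ge G_\sigma$ and $G_{\sigma'}(y)\le G_\sigma(y)+\ln2$. Hence $G_{\sigma'}(y)-\min G_{\sigma'}\le1+\ln2$, and the pass takes $O(1)$ iterations.

In every pass except possibly the last, $\sigma'=\sigma-v/2$. We claim that in this case

$$\min G_{\sigma'}\ge\min G_\sigma+\tfrac15 .$$

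Take $x$ in the domain of $G_{\sigma'}$. If $s_i(x)+\sigma\le2v$, then $G_{\sigma'}(x)\ge G_\sigma(x)+\ln\frac43$. Otherwise, in the local norm of $G_\sigma$,

$$\|x-y\|_y\ge|s_i(x)-s_i(y)|/v>1,$$

and (1) gives $G_{\sigma'}(x)\ge G_\sigma(x)\ge G_\sigma(y)+\frac15$. This proves the claim.

For all $\sigma\ge0$ we have $\min G_\sigma\le G_0(z)=f_Q(z)-\ln s_i(z)$. Together with (3), this bounds the number of passes by $1+5(1+\Gamma_1)$.

Finally, $f_{Q+i}=G_0+\ln s_i+\psi_{Q,i}$, and $G_0(\tilde y)-G_0(z)\le1$ by Lemma 1(d). So $f_{Q+i}(\tilde y)-f_{Q+i}(z)\le1+\Gamma_2$, which bounds the last centering. □

A single deep cut may be expensive. The next lemma shows that the average cost is small.

**Lemma 6.** *Let $\bar y$ be centered and $\Lambda$-safe for the current working set. Suppose that, starting from $\bar y$, the algorithm adds $J\ge1$ constraints without changing $\mu$. Let $\nu-1$ be the parameter of the last barrier. Then these additions take $O(J\kappa\ln(\nu\Lambda))$ Newton iterations in total.*

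**Proof.** Let $f_0,\dots,f_J$ be the successive functions $f_Q$, and let $z_j$ minimize $f_j$. Let $i_j$ be the $j$-th added constraint, and put $\psi_j=f_j-f_{j-1}$. All barriers that occur are $\nu$-barriers, and $\nu\ge3$.

Lemma 4 applies to $\bar y$, to the points $z_j$, and to the points $y$ and $\tilde y$ of each call of Add. Consider the $j$-th call, and write $i=i_j$. The numbers

$$\hat s,\quad s_i(\tilde y),\quad s_i(z_j),\quad W_Q(i,\tilde y),\quad W_Q(i,\bar y)$$

are all at most $56\nu\Lambda s_i(\bar y)$. The numbers $s_i(\tilde y)$ and $s_i(z_j)$ are at least $s_i(\bar y)/(8\nu)$. By (2), it follows that

$$\Gamma_2\le O(\kappa\ln(\nu\Lambda)),\qquad \psi_j(\bar y)-\psi_j(z_j)\le O(\kappa\ln(\nu\Lambda)), \tag{4}$$

and that

$$\Gamma_1^+\le f_{j-1}(z_j)-f_{j-1}(z_{j-1})+O(\ln(\nu\Lambda)).$$

It remains to sum the nonnegative differences in the last bound. Since $f_{j-1}(z_j)=f_j(z_j)-\psi_j(z_j)$, and since $\bar y$ lies in the domain of $f_J$,

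$$\begin{aligned}
\sum_{j=1}^J\big(f_{j-1}(z_j)-f_{j-1}(z_{j-1})\big)
&=f_J(z_J)-f_0(z_0)-\sum_{j=1}^J\psi_j(z_j)\\
&\le f_J(\bar y)-f_0(z_0)-\sum_{j=1}^J\psi_j(z_j)\\
&=f_0(\bar y)-f_0(z_0)+\sum_{j=1}^J\big(\psi_j(\bar y)-\psi_j(z_j)\big).
\end{aligned}$$

The first difference on the right is at most 1, by Lemma 1(d). The sum is bounded by (4). Lemma 5 completes the proof. □

We now show that the test supplies safe points.

**Lemma 7.** *Let $0<\eta<1$. With probability at least $1-\eta$, the following holds for all $j$: if the $j$-th round is accepted, its point $y'$ is $(2\sqrt m\,j^2/\eta)$-safe. In the deterministic version, every accepted point is $\sqrt m$-safe.*

**Proof.** The first coordinate of $u$ satisfies $\Pr(|u_1|\le x)\le\sqrt m\,x$. For $m\ge3$ this holds because its density is at most $\sqrt{m/(2\pi)}$, and for $m\le2$ it is immediate.

Condition on everything that precedes the draw of $u$ in round $j$. If $y'$ is not $\Lambda$-safe, fix an index $i$ with $s_i(y')<\|a_i\|_{y'}^*/\Lambda$. Acceptance requires $|a_i^Th|\le s_i(y')$. Since $a_i^Th/\|a_i\|^*_{y'}$ is distributed as $u_1$, this has probability at most $\sqrt m/\Lambda$. Take $\Lambda=2\sqrt m\,j^2/\eta$ and sum over $j$.

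In the deterministic version, acceptance gives

$$(\|a_i\|_{y'}^*)^2=\sum_{j=1}^m(a_i^TC^{-T}e_j)^2\le m\,s_i(y')^2$$

for every $i$, and $s_i(y')\ge0$. □

**Lemma 8.** *Consider any initial sequence of rounds. Let $Q$ and $\mu$ be the values at its end.*

(a) *At most $|Q|$ of these rounds are accepted.*

(b) *We have $\ln(\mu_0/\mu)\le2\ell_Q$, and the accepted rounds contain at most $24\sqrt{\nu_Q}\,\ell_Q$ short steps.*

(c) *A round with working set $S$ contains at most $1+12\sqrt{\nu_S}\,\ell_S/|S|$ short steps. It contains exactly one if $|S|\ge12\sqrt{\nu_S}\,\ell_S$.*

**Proof.** As $S$ grows, $\nu_S$ and $\ell_S$ do not decrease. The ratio $\ell_S/|S|$ does not increase, because $\ell_S\ge\ln4>1$.

A round with working set $S$ starts only if $\ln(\mu_0/\mu)<\ell_S\le\ell_Q$. If it is accepted, it lowers $\ln\mu$ by at least $\ell_S/|S|\ge\ell_Q/|Q|$. This gives (a).

An accepted round lowers $\ln\mu$ by at most $\ell_S/|S|+\frac1{11}\le\ell_Q$, and each short step lowers it by at least $1/(12\sqrt{\nu_Q})$. This gives (b). Part (c) follows from the definition of $k$. □

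Let $Q^*$ be the final working set, and put $q^*=|Q^*|$.

**Theorem 1.** *Let the algorithm use the logarithmic barrier and start from a centered, 2-safe point. It makes at most $4q^*$ oracle calls and ends with a point $y\in P$ such that $z^*-b^Ty\le\varepsilon$. For each $\eta\in(0,1)$, with probability at least $1-\eta$, it takes*

$$O\big(q^*\ln(q^*/\eta)+\sqrt{q^*}\,\ln(\mu_0/\varepsilon)\big)$$

*Newton iterations. The deterministic version makes at most $4mq^*$ calls and takes $O(q^*\ln q^*+\sqrt{q^*}\ln(\mu_0/\varepsilon))$ Newton iterations.*

**Proof.** Every rejected round adds a new constraint. So the algorithm terminates by Lemma 8(a), and there are at most $2q^*$ rounds. This gives the bounds on the number of calls.

The loop cannot end directly after a rejected round, since such a round leaves $\mu$ unchanged and does not lower $\nu_Q$. The final point is therefore $y^0$ or the midpoint of two feasible points, and so it lies in $P$. It is centered and $P\subseteq P_{Q^*}$, so Lemma 1(f) gives $z^*-b^Ty\le2\nu_{Q^*}\mu\le\varepsilon$.

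Put $\ell^*=\ell+\ln(2q^*)$. By Lemma 8(b), the accepted rounds contain at most $24\sqrt{q^*}\,\ell^*$ short steps. There is at most one rejected round for each size of the working set. By Lemma 8(c), the number of short steps in these rounds is at most

$$\sum_{q<q^*}\left(1+\frac{12\,\ell^*}{\sqrt q}\right)\le q^*+24\sqrt{q^*}\,\ell^* .$$

Each maximal sequence of rejected rounds starts from $y^0$ or from an accepted point. By Lemma 7, with probability at least $1-\eta$ all these points are $\Lambda$-safe with $\Lambda=8\sqrt m\,(q^*)^2/\eta$. In the deterministic version we can take $\Lambda=2\sqrt m$. By Lemma 6, all calls of Add together take $O(q^*\ln(q^*\Lambda))$ iterations. Since $m<q^*$, the theorem follows. □

Besides its Newton iterations, a round needs only a constant number of further factorizations. With fast matrix multiplication, a factorization or a Newton iteration costs $O(q^*m^{1.38})$ operations. For $n=O(m)$ the work outside the oracle is therefore $O(m^{3.38}\ln(m/\eta)+m^{2.88}\ell)$, with square roots and Gaussian samples at unit cost. For fixed $\eta$ and $\ell\ge m^{0.4}$, this is below the $O(m^3\ell)$ of [10] and [15].

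The oracle may return the first constraint met on the segment from a fixed interior point of $P$ to the trial point. In that case only supporting hyperplanes of $P$ are added, as in [4, Theorem 3].

## 4. The Lewis weight barrier

Theorem 1 gives no bound on $q^*$ other than $n$. We now change the barrier. This bounds $q^*$ independently of $n$, and it replaces $\sqrt{q^*}$ by $\sqrt m$.

Fix $p\ge4$, and put $\alpha=1-2/p$ and $\hat a_j=a_j/s_j(y)$. Lee and Sidford [13, Section 5] consider

$$V_Q(y)=\frac12\max_{w\ge0}\Big\{\ln\det\Big(\sum_{j\in Q}w_j^\alpha\,\hat a_j\hat a_j^T\Big)-\alpha\sum_{j\in Q}w_j\Big\}.$$

Let $w$ be the maximizer, which is the vector of Lewis weights, and let $B=\sum_{j\in Q}w_j^\alpha\hat a_j\hat a_j^T$. We use two of their results.

* The Hessian satisfies $\nabla^2V_Q(y)\succeq\sum_{j\in Q}w_j\hat a_j\hat a_j^T$.
* There is an absolute constant $C_0\ge1$ with the following property. If $2|Q|\le e^p$ and $\kappa=C_0p^5$, then $\phi_Q=\kappa V_Q$ is a $\nu$-barrier for $P_Q$ with $\nu=\kappa m$.

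The weights have no closed form. We count Newton iterations with exact derivatives of $\phi_Q$, and we do not analyze the effect of computing the weights approximately.

The maximizer is positive. Its optimality conditions give

$$w_j^{1-\alpha}=\hat a_j^TB^{-1}\hat a_j,\qquad w_j=w_j^\alpha\,\hat a_j^TB^{-1}\hat a_j\le1,\qquad\sum_{j\in Q}w_j=m. \tag{5}$$

For $i\notin Q$ with $s_i(y)>0$, put $\rho_i=(\hat a_i^TB^{-1}\hat a_i)^{1/2}$.

**Lemma 9.** *Let $2|Q|\le e^p$. Let $I$ be disjoint from $Q$, and let $i\in I$ and $y\in\operatorname{int}P_{Q\cup I}$. Put $\beta=\min\{m,|I|\}$. Then*

(a) $\ 8\|a_i\|_y^*\le\rho_i\,s_i(y)\le W_Q(i,y)$;

(b) $\ 0\le V_{Q\cup I}(y)-V_Q(y)\le\beta\big(1+\frac12\ln(1+\sum_{j\in I}\rho_j^2)\big)$;

(c) $\ V_{Q+i}(y)-V_Q(y)\ge\frac14$ *if* $\rho_i\ge2$.

**Proof.** (a) By (5), $h^TBh\le1$ implies $|\hat a_j^Th|\le1$ for all $j\in Q$, that is, $y\pm h\in P_Q$. This gives the upper bound.

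Also by (5), $w_j^\alpha\hat a_j\hat a_j^T\preceq w_jB$. So the indices with $w_j<1/(2|Q|)$ contribute at most $B/2$ to $B$. For the other indices, $w_j^\alpha\le(2|Q|)^{2/p}w_j\le e^2w_j$. Hence

$$B\preceq2e^2\,\nabla^2V_Q\preceq(15/\kappa)\nabla^2\phi_Q .$$

Since $\kappa\ge4^5$, the lower bound follows.

(b) The lower bound is obtained by giving weight zero to $I$. For the upper bound put

$$B'=B+\sum_{j\in I}\hat a_j\hat a_j^T,\qquad \lambda_j=\hat a_j^T(B')^{-1}\hat a_j .$$

For $j\in Q$ we have $\lambda_j\le w_j^{1-\alpha}$. For $j\in I$ we have $\lambda_j\le1$, and so $\lambda_j\le\lambda_j^{1-\alpha}$. Moreover, $\sum_{j\in I}\lambda_j\le\beta$.

Let $v\ge0$ be any weight vector on $Q\cup I$. By the concavity of $\ln\det$ and the weighted arithmetic-geometric mean inequality,

$$\begin{aligned}
\ln\det\sum_jv_j^\alpha\hat a_j\hat a_j^T&\le\ln\det B'+\sum_jv_j^\alpha\lambda_j-m\\
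&\le\ln\det B'+\alpha\sum_jv_j+(1-\alpha)(m+\beta)-m .
\end{aligned}$$

Since $2V_Q=\ln\det B-\alpha m$, we obtain

$$2(V_{Q\cup I}-V_Q)\le\ln\det B'-\ln\det B+(1-\alpha)\beta .$$

The matrix $B^{-1/2}(B'-B)B^{-1/2}$ has rank at most $\beta$ and trace $\sum_{j\in I}\rho_j^2$. This proves (b).

(c) Keep the weights $w$ on $Q$, and give weight 1 to $i$. The increase is then at least $\frac12(\ln(1+\rho_i^2)-\alpha)\ge\frac12(\ln5-1)>\frac14$. □

Parts (a) and (b), with $I=\{i\}$, show that (2) holds. So the lemmas of Section 3 apply as long as $2|Q|\le e^p$. Let $q_0=|Q_0|$, and take

$$p=C_1\ln(2q_0+\ell),$$

where $C_1\ge4$ is a sufficiently large absolute constant.

**Theorem 2.** *Let the algorithm use the barriers $\phi_Q=\kappa V_Q$ with exact derivatives, and start from a centered, 2-safe point. It ends with a point $y\in P$ such that $z^*-b^Ty\le\varepsilon$. It makes at most $4q^*$ oracle calls, and*

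$$q^*\le q_0+O\big(mp^5(\ell+p)\big).$$

*For each $\eta\in(0,1)$, with probability at least $1-\eta$, it takes*

$$O\big(p^5q^*(p+\ln(1/\eta))+p^{7/2}\sqrt m\,\ell\big)$$

*Newton iterations. For the deterministic version these bounds hold without the term $\ln(1/\eta)$, with at most $4mq^*$ calls.*

**Proof.** Here $\nu$ and $\ell^*=\ell+\ln(2\nu)$ do not depend on $Q$, and $\ln(2\nu)=O(p)$. Consider an initial sequence of rounds in which all working sets satisfy $2|Q|\le e^p$. We bound its last working set by means of the potential

$$\Psi(Q,\mu)=\min_y\Big\{\phi_Q(y)+\frac{z^*-b^Ty}{\mu}\Big\}.$$

An accepted round lowers $\Psi$ by at most 1. Indeed, $y'\in P$ and $\mu'<\mu$, so by Lemma 1(d),

$$\Psi(Q,\mu)\le\phi_Q(y')+\frac{z^*-b^Ty'}{\mu}\le\phi_Q(y')+\frac{z^*-b^Ty'}{\mu'}\le\Psi(Q,\mu')+1 .$$

By Lemma 8(b), there are at most $24\sqrt\nu\,\ell^*$ accepted rounds.

A rejected round does not lower $\Psi$, by Lemma 9(b). We claim that it raises $\Psi$ by at least $\frac1{25}$ if $k=1$. In that case $\|y'-y\|_y\le\frac15$ by Lemma 2. The returned constraint is violated in the Dikin ellipsoid at $y'$, so $s_i(y')<\|a_i\|_{y'}^*\le\frac54\|a_i\|_y^*$. It follows that $s_i(y)\le\frac32\|a_i\|_y^*$.

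Now take $z\in\operatorname{int}P_{Q+i}$. If $\|z-y\|_y\le\frac12$, then

$$s_i(z)\le2\|a_i\|_y^*\le4\|a_i\|_z^* .$$

By Lemma 9(a) we then have $\rho_i\ge2$ at $z$, and Lemma 9(c) gives $f_{Q+i}(z)\ge f_Q(z)+\kappa/4$. If instead $\|z-y\|_y>\frac12$, then (1) gives $f_{Q+i}(z)\ge f_Q(z)\ge f_Q(y)+\frac1{25}$. This proves the claim. By Lemma 8(c), at most $12\sqrt\nu\,\ell^*$ rejected rounds have $k>1$.

Next we bound the total increase of $\Psi$. Since $y^0\in P$ is centered,

$$\Psi(Q_0,\mu_0)\ge\phi_{Q_0}(y^0)-1,\qquad z^*-b^Ty^0\le2\nu\mu_0 .$$

Let $y^*$ be optimal for (D), and put $\tau=\mu/\mu_0$. Evaluate the expression that defines $\Psi(Q,\mu)$ at $y^*+\tau(y^0-y^*)$. Lemmas 1(e) and 8(b) give

$$\Psi(Q,\mu)\le\phi_Q(y^0)+2\nu\ell^*+2\nu .$$

By Lemmas 4 and 9(a), applied at $y^0$ with the set $Q_0$, every added constraint has $\rho_i\le28\nu$. Lemma 9(b) therefore gives

$$\phi_Q(y^0)-\phi_{Q_0}(y^0)\le\kappa m\Big(1+\tfrac12\ln\big(1+(28\nu)^2|Q|\big)\Big)=O(\nu p).$$

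Combining these estimates, we obtain

$$|Q|\le q_0+C\nu(\ell+p), \tag{6}$$

where the absolute constant $C$ does not depend on $C_1$.

Put $X=2q_0+\ell\ge4$. The right-hand side of (6) is $O(X^2(C_1\ln X)^6)$, whereas $e^p=X^{C_1}$. For large $C_1$, (6) therefore implies $2(|Q|+1)\le e^p$. By induction, the condition $2|Q|\le e^p$ and the bound (6) hold throughout the run.

Termination, correctness and the number of calls now follow as in Theorem 1. Since $\ln q^*\le p$, Lemma 8 bounds the number of short steps by

$$24\sqrt\nu\,\ell^*+\sum_{q_0\le q<q^*}\Big(1+\frac{12\sqrt\nu\,\ell^*}{q}\Big)=O\big(q^*+p^{7/2}\sqrt m\,(\ell+p)\big).$$

By Lemmas 6 and 7, the additions take $O(q^*\kappa(p+\ln(1/\eta)))$ iterations with probability at least $1-\eta$. In the deterministic version they take $O(q^*\kappa p)$ iterations. As $\sqrt m\le q^*$, the theorem follows. □

## Appendix: Initialization of the algorithm

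We construct a centered, 2-safe point without calling the oracle. No bounded initial relaxation of (D) is needed. Translate the given interior point to the origin. Then $[-r,r]^m\subseteq P$, so that $c_i\ge r\|a_i\|_1$, and $[-R,R]^m$ contains an optimal solution $y^*$. Let $0<\varepsilon\le R\|b\|_1$.

Put $U=2R/r$ and $M=R\|b\|_1$, so that $M\ge z^*$. Consider the problem

$$\max\big\{b^Ty-M(\tau-1):\ a_i^Ty\le\tau c_i\ (i=1,\dots,n),\ \ \|y\|_\infty\le R,\ \ 1\le\tau\le U\big\}. \tag{7}$$

If $(y,\tau)$ is feasible, then $y/\tau\in P$ and

$$b^Ty-M(\tau-1)=b^T(y/\tau)+(\tau-1)\big(b^T(y/\tau)-M\big)\le b^T(y/\tau).$$

The point $(y^*,1)$ is feasible and has value $z^*$. Hence (7) has optimal value $z^*$, and an $\varepsilon$-optimal solution of (7) gives the feasible $\varepsilon$-optimal solution $y/\tau$ of (D).

Let $Q_0$ consist of the $2m+2$ bounds in (7). All trial points satisfy these bounds, so one call of the oracle of (D) at $y/\tau$ serves as a call for (7).

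By symmetry, the midpoint $v=(0,(U+1)/2)$ of the box minimizes both barriers for $Q_0$. The Dikin ellipsoid at $v$ lies in the box. Therefore

$$\|(b,-M)\|_v^*\le R\|b\|_1+M(U-1)/2\le MU,$$

and $v$ is centered for $\mu_0=10MU$. In the same way,

$$\|(a_i,-c_i)\|_v^*\le R\|a_i\|_1+c_i(U-1)/2\le c_iU .$$

The slack of this constraint at $v$ is $c_i(U+1)/2$. The bounds themselves satisfy the safety condition with $\Lambda=1$, by Lemma 1(a). So $v$ is 2-safe. Theorems 1 and 2 now apply to (7), in dimension $m+1$, with

$$\ell=\ln\frac{\mu_0}{\varepsilon}=\ln\frac{20R^2\|b\|_1}{r\varepsilon}.$$

Finally, suppose as in [4] that the data are integers of total length $L$ and that $\varepsilon=2^{-2L}$. Suppose that the starting point has norm $2^{O(L)}$ and slacks at least $2^{-t}$, where $t\ge0$. We can then take $R=2^{O(L)}$ and $r=2^{-t-O(L)}$, so that $\ell=O(t+L)$. Also, $q^*\le n+2m+2=O(L)$. The iteration bound of Theorem 1 thus becomes $O(\sqrt{q^*}(t+L))$, for the deterministic version and for any fixed $\eta$. That of Theorem 2 becomes $\sqrt m\,(t+L)$ times a power of $\ln(t+L)$.
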